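# Random Recurrent Networks Have the Echo State Property up to Spectral Radius One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a recurrent network with a random weight matrix forgets its initial state. For tanh networks, a spectral radius of at most one is necessary, but the classical sufficient conditions cover a large Gaussian matrix only up to spectral radius 1/2. We close this gap. For every spectral radius below one, with high probability, any two trajectories driven by the same input merge exponentially fast. The statement holds simultaneously for all initial states, all bounded input signals of fixed dimension, and all weight matrices in a spectral-norm ball of constant radius. It covers discrete, leaky and continuous time, so the Sompolinsky–Crisanti–Sommers network is globally stable throughout its subcritical phase. The proof adapts the perturbation-region analysis that Zou, Cao, Zhou and Gu developed for training deep networks. Near a reference trajectory only a few gates change appreciably, and the dynamics contracts. A new volume argument shows that every trajectory enters this region, even if its starting point is chosen with knowledge of the weights.

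## 1 Introduction

An echo state network (Jaeger, 2001) processes a signal $u_t$ through the recursion
$$x_{t+1}=\tanh(Wx_t+Uu_t).$$
The matrices $W$ and $U$ are drawn at random, and only a linear readout is trained. The method relies on the *echo state property*: the state must be determined by the input history alone. Jaeger showed that $\|W\|<1$ suffices, and that the property fails if the spectral radius of $W$ exceeds one and the zero input is allowed.

The usual design rule is to scale a random matrix to a spectral radius below one (Lukoševičius, 2012). For general matrices this rule is wrong: Yildiz et al. (2012) constructed counterexamples. For random matrices it works in practice, but the norm condition explains only half of its range, since the norm of a large Gaussian matrix is twice its spectral radius. A similar gap occurs for the model $\dot h=-h+W\tanh(h)$ of Sompolinsky et al. (1988). Its origin is linearly stable up to spectral radius one, but linearization does not exclude other attractors.

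The closest work on this question is Zhang et al. (2012). They identified the factor of two and showed that, below spectral radius one, one step contracts a given pair of states with high probability. That estimate cannot hold for all pairs once the spectral radius exceeds 1/2. The echo state property concerns all states, including those correlated with $W$. To our knowledge, it has remained open whether the design rule is correct for random matrices.

We prove that it is correct for Gaussian matrices. Our starting point is the work of Zou et al. (2018) on training deep ReLU networks. They confine the iterates to a small perturbation region in which few activation gates change. Products of gated Gaussian matrices are small between sparse vectors, so these changes do little harm, even if they are adversarial. We use this mechanism to obtain contraction near a reference trajectory. Their iterates start inside the region, whereas we must also prove that arbitrary trajectories reach it. Our contributions are the following.

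- We prove exponential forgetting for every spectral radius below one, uniformly over initial states and inputs. The prefactor is independent of the number of neurons, and the rate is arbitrarily close to the best possible.
- We deduce that spectral radius one is the sharp threshold for the echo state property of Gaussian tanh networks. In continuous time, the origin of the Sompolinsky–Crisanti–Sommers model attracts every initial state below this threshold.
- We show that the conclusion survives every weight perturbation of small constant spectral norm. We also show that the diagonal-scaling criteria in the literature stop at spectral radius 1/2.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 states the results, Section 5 proves them from five intermediate statements, and Section 6 concludes. The appendices contain the remaining proofs.

## 2 Related Work

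**Deterministic stability criteria.** Buehner and Young (2006) weakened Jaeger's condition to $\|SWS^{-1}\|<1$ for a suitable scaling $S$. Yildiz et al. (2012) used diagonal Schur stability, which is this condition with $S$ diagonal. In continuous time with constant input, Lyapunov diagonal stability suffices (Forti and Tesi, 1995). Applied through the symmetric part of a Gaussian matrix, it gives the range of spectral radii below $1/\sqrt2$.

**Random recurrent networks.** Mean-field theory predicts a transition at spectral radius one (Sompolinsky et al., 1988) and yields a local echo state criterion (Wainrib and Galtier, 2016). Rigorous mean-field limits, such as that of Moynot and Samuelides (2002), concern bounded horizons and initial states independent of the weights. Counts of equilibria (Wainrib and Touboul, 2013; arXiv:2612.43803) do not by themselves exclude periodic or chaotic attractors. Berlyand et al. (2026) prove global stability for sufficiently deep random ReLU autoencoders. In our setting a single layer is iterated.

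**Gated products of Gaussian matrices.** Perturbation bounds for such products appear in Zou et al. (2018) and in the concurrent work of Allen-Zhu et al. (2019a). Allen-Zhu et al. (2019b) treat tied weights along finitely many fixed input sequences, and we borrow their splitting of a vector into sparse blocks. We also use Gaussian conditioning as in Bolthausen (2014), and the Gaussian shift estimate from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Our reduction to finitely many directions resembles the determining modes of Foias and Prodi (1967). Our volume count is in the spirit of the Kac–Rice formula.

## 3 Problem Setup and Preliminaries

### 3.1 Notation

Norms on $\mathbb R^n$ are normalized: $\|v\|^2=n^{-1}\sum_i v_i^2$ and $\|v\|_1=n^{-1}\sum_i|v_i|$. For a matrix $M$, we write $\|M\|$ for the operator norm, $s_m(M)$ for the $m$-th largest singular value, and $\|M\|_{\rm HS}=n^{-1/2}\|M\|_F$. The orthogonal projection onto a subspace $V$ is $P_V$.

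A vector is *$\alpha$-sparse* if it has at most $\alpha n$ nonzero entries. Let $\|v\|_{(\alpha)}$ be the largest norm of a restriction of $v$ to at most $\alpha n$ coordinates. Let $\|M\|_{(\alpha)}$ be the supremum of $\|Mv\|_{(\alpha)}$ over $\alpha$-sparse unit vectors $v$. Taking a net on each support shows that, for $\varepsilon\le1$, the $\alpha$-sparse part of the unit ball has an $\varepsilon$-net of size at most
$$\big(3e/(\alpha\varepsilon)\big)^{\alpha n}.\tag{1}$$

We treat all time models together. Fix a leak rate $a\in[0,1]$.

- If $a>0$, let $\mathbb T=\{0,a,2a,\dots\}$ and $\partial h(t)=(h(t+a)-h(t))/a$. Integrals mean $\int_s^tf=a\sum_{t'\in\mathbb T\cap[s,t)}f(t')$. Put $\Lambda_\theta(t)=(1-a+a\theta)^{t/a}$, with $0^0=1$.
- If $a=0$, let $\mathbb T=[0,\infty)$, use the ordinary derivative and integral, and put $\Lambda_\theta(t)=e^{(\theta-1)t}$.

All times belong to $\mathbb T$. Constants never depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for $n\ge n_0$. Here $c>0$ and $n_0$ may depend on all fixed parameters, including horizons and accuracies, but not on the input signal.

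### 3.2 Problem Setup

We consider the network
$$\partial h=-h+W\phi(h)+b(t),\qquad h(t)\in\mathbb R^n,\tag{2}$$
where $\phi$ acts entrywise. For $a=1$, this is the echo state network in the variables $h_t=Wx_t+Uu_t$. For $0<a<1$ it is a leaky network. For $a=0$ it is the model of Sompolinsky et al. with an input.

**Assumption 3.1.** The entries of $W$ are independent $N(0,g^2/n)$ variables, with $g>0$.

The spectral radius of $W$ then tends to $g$ in probability, and $\|W\|$ tends to $2g$ (Bai and Silverstein, 2010).

**Assumption 3.2.** The activation is twice continuously differentiable, with $|\phi|\le1$, $|\phi'|\le1$ and $|\phi''|\le\kappa$ for some $\kappa\ge1$.

**Assumption 3.3.** An *input* is any measurable path $b$ in the ball of radius $R$ of a given $d$-dimensional subspace of $\mathbb R^n$. The subspace is deterministic, and $d,R$ do not depend on $n$.

By conditioning, this covers a fixed number of bounded input channels and a bias, with bounded input weights independent of $W$. The signal itself may depend on $W$.

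**Definition 3.4.** The network has the *echo state property* if, for every input on the two-sided time axis, equation (2) has exactly one bounded solution on that axis.

Put $H=R+3$, $\mathcal H=\{h:\|h\|\le H\}$ and $\Omega_0=\{\|W\|\le2\}$. For $g<1$, the event $\Omega_0$ holds w.o.p. by Gaussian concentration.

### 3.3 Preliminaries

Fix $g<\theta<1$ and put $c_0=(\theta-g)^2/8$. The four lemmas below are proved in Appendix D.

**Linear equations.** The solution of $\partial z=-z+v$ is
$$z(t)=\Lambda_0(t-s)z(s)+\int_s^t\Lambda_0(t-t'-a)\,v(t')\,dt'.\tag{3}$$
The weights in (3) are nonnegative and have total mass one. Hence, whenever the weight matrix has norm at most $5/2$, every solution of (2) enters $\mathcal H$, and no solution leaves it.

A *gate path* $D(t)$ is a measurable path of diagonal matrices with entries in $[-1,1]$. Let $\Phi_D(t,s)$ be the propagator of $\partial z=-z+WD(t)z$. On $\Omega_0$, its norm is at most $e^{t-s}$. The propagators of $\partial z=Az$ and $\partial z=\tilde Az$ satisfy Duhamel's formula
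$$\tilde\Phi(t,s)-\Phi(t,s)=\int_s^t\tilde\Phi(t,t'+a)\,(\tilde A-A)(t')\,\Phi(t',s)\,dt'.\tag{4}$$

**Lemma 3.5.** Suppose that $\partial z=-z+v+w$ on $[0,T]$, with $\|v(t)\|\le\lambda\|z(t)\|+\varepsilon$ and $\|\int_0^tw\|\le\varepsilon$ throughout. Then
$$\|z(t)\|\le\begin{cases}\Lambda_\theta(t)\|z(0)\|+4\varepsilon/(1-\theta)&\text{if }\lambda=\theta,\\ e^t(\|z(0)\|+4\varepsilon)&\text{if }\lambda=2.\end{cases}$$

**Lemma 3.6.** Given $d',R',T,\varepsilon$, there is a number $N$ with the following property. The measurable paths in the radius-$R'$ ball of any given subspace of dimension at most $d'$ can be divided into $N$ classes, such that $\sup_{t\le T}\|\int_0^t(f-f')\|\le\varepsilon$ for $f,f'$ in the same class.

**Query algorithms.** A *query algorithm* chooses vectors $v_1,\dots,v_Q$, where $Q$ is independent of $n$. Each $v_j$ is a measurable function of $Wv_1,\dots,Wv_{j-1}$ and of internal randomness independent of $W$.

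Gram–Schmidt turns the queries into orthonormal vectors $o_1,\dots,o_Q$. If a query is redundant, we measurably choose any new orthogonal unit vector. The *query space* is $V=\operatorname{span}(o_1,\dots,o_Q)$. The *response matrix* is the map $Gc=\sum_jc_jWo_j$, where $\mathbb R^Q$ has the usual Euclidean norm $|c|$. Its singular values are those of $W|_V$.

**Lemma 3.7.** For every query algorithm, $Wo_1,\dots,Wo_Q$ are independent $N(0,g^2I)$ vectors. In particular, the law of $G$ is the same for all algorithms with $Q$ queries. For fixed $m\ge1$ and $\alpha\in(0,1)$, and for large $n$:

1. $\mathbb P(s_m(G)>\theta)\le e^{-c_0mn}$.
2. With probability at least $1-e^{-\sqrt\alpha\,n/2}$, every $v\in V$ satisfies $\|Wv\|_{(\alpha)}\le3\alpha^{1/4}\|v\|$.

We often use the following observation. On $\Omega_0\cap\{\|G\|\le\theta\}$,
$$\|Wv\|\le\theta\|v\|+2\operatorname{dist}(v,V)\qquad\text{for all }v\in\mathbb R^n.\tag{5}$$

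A *step path* on $[0,T]$ is constant on the cells of a finite deterministic partition that does not depend on $n$. For $a>0$, every path is a step path.

**Lemma 3.8.** Fix $T,\varepsilon,R'$. A query algorithm can do each of the following, with the stated accuracy guaranteed on $\Omega_0$.

1. Given an input and an initial state of norm at most $R'$, produce a step path $\tilde y$ within $\varepsilon$ of the solution of (2) on $[0,T]$, with $\phi(\tilde y(t))\in V$ for all $t\le T$.
2. Given a step gate path $D$, a step path $q$ and a vector $z(0)$ with $\|q(t)\|,\|z(0)\|\le R'$, produce a step path $\tilde z$ within $\varepsilon$ of the solution of $\partial z=-z+W(Dz+q)$ on $[0,T]$, with $D(t)\tilde z(t)\in V$ for all $t\le T$.

The number of queries and the output partition depend only on $a,T,\varepsilon,R'$ and the given partitions.

## 4 Main Theory

### 4.1 Uniform Forgetting

**Theorem 4.1.** Let $a\in[0,1]$ and $0<g<\gamma<1$. Under Assumptions 3.1–3.3, there are constants $C,\tau_0>0$, depending only on $a,g,\gamma,\kappa,d,R$, such that the following holds w.o.p.

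For every matrix $\tilde W$ with $\|\tilde W-W\|\le\tau_0$, every input $b$, and any two solutions $h,h'$ of $\partial h=-h+\tilde W\phi(h)+b$ starting in $\mathcal H$,
$$\|h(t)-h'(t)\|\le C\,\Lambda_\gamma(t)\,\|h(0)-h'(0)\|\qquad\text{for all }t\in\mathbb T.$$
Moreover, every solution enters $\mathcal H$ in finite time, and each of these networks has the echo state property.

**Remark 4.2.** The bound is $C\gamma^t$ for $a=1$ and $Ce^{-(1-\gamma)t}$ for $a=0$. For tanh, no $\gamma<g$ is possible. Indeed, the linearization at the origin with zero input is $\partial z=(W-I)z$, and by the circular law $W$ has eigenvalues close to $g$.

### 4.2 The Sharp Threshold

**Corollary 4.3.** Let $\phi=\tanh$ and $a\in[0,1]$, and let Assumption 3.3 hold. Take the weight matrix to be a matrix of independent standard Gaussian entries, rescaled to have spectral radius $\varrho>0$. With probability tending to one:

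1. If $\varrho<1$, the network has the echo state property. For every constant input it has a unique equilibrium, which attracts all of $\mathbb R^n$ exponentially fast.
2. If $\varrho>1$, the network does not have the echo state property.

The next statement shows that optimizing the diagonal criteria of Section 2 cannot reach the range $1/2<\varrho<1$.

**Proposition 4.4.** Under Assumption 3.1, the infimum of $\|SWS^{-1}\|$ over invertible diagonal matrices $S$ tends to $2g$ in probability.

## 5 Proof of the Main Theory

Fix $g<\theta<\theta_1<\gamma<1$. The proof has five steps.

1. We bound gated products of the Gaussian matrix (Theorem 5.1).
2. We show that contraction persists in a perturbation region around a reference gate path (Theorem 5.2).
3. We show that a randomized query algorithm, started near any trajectory, follows it with probability at least $e^{-\eta n}$. The exponent $\eta$ is small and independent of the horizon (Lemma 5.3).
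4. We deduce that every trajectory nearly returns to an earlier state in bounded time (Lemma 5.4).
5. We use this return to show that every trajectory enters the perturbation region (Lemma 5.5).

**Theorem 5.1.** There are $C_0,\alpha_0>0$, depending only on $g$ and $\theta$, with the following property. Fix $T$ and $0<\alpha\le\alpha_0$, and let $D$ be a step gate path produced by a query algorithm. Then w.o.p., for all $0\le s\le t\le T$:

(i) $\|\Phi_D(t,s)\|\le C_0\Lambda_\theta(t-s)$;

(ii) $\|\Phi_D(t,s)W\|_{(\alpha)}\le15\alpha^{1/4}e^{t-s}$.

Furthermore, for any fixed finite partition of $[0,T]$, w.o.p.:

(iii) $\|\Phi_{D'}(T,0)\|_{\rm HS}\le3\Lambda_\theta(T)$ simultaneously for *all* step gate paths $D'$ on that partition.

Parts (i) and (ii) are tied-weight counterparts of the product bounds of Zou et al. (2018). Part (iii) allows gates that depend arbitrarily on $W$, but controls only the action on a random direction.

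**Theorem 5.2.** There are $\ell>0$ and $\tau\in(0,\alpha_0]$, independent of $T$, with the following property. Suppose that $\Omega_0$ holds and that $D$ satisfies (i) and (ii) with $\alpha=\tau$. If a gate path $\tilde D$ satisfies $\|\tilde D(t)-D(t)\|_{\rm HS}\le\tau$ on $[s,s+\ell]\subset[0,T]$, then
$$\|\Phi_{\tilde D}(s+\ell,s)\|\le\Lambda_{\theta_1}(\ell).$$

The next three lemmas concern solutions of (2) with $h(0)\in\mathcal H$.

**Lemma 5.3 (Tracking).** For all $\eta,\varepsilon>0$, there are $r>0$ and a nonincreasing function $\omega:\mathbb T\to(0,\varepsilon]$ tending to zero, with the following property.

For every horizon $T$ and input $b$, there is a randomized query algorithm that takes a guess $y\in\mathbb R^n$ and makes a number of queries independent of $y$. W.o.p., $W$ is such that for every solution $h$ and every $y$ with $\|y-h(0)\|\le r$,
$$\mathbb P\Big(\operatorname{dist}\big(\phi(h(t)),V\big)\le\omega(t)\text{ for all }t\le T\ \Big|\ W\Big)\ge e^{-\eta n}.\tag{6}$$

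We call a run *successful for $h$* if the event in (6) occurs.

**Lemma 5.4 (Return).** For all $\varepsilon,p>0$, there is a finite set $\mathcal S\subset\mathbb T$ with the following property. For each input, w.o.p. every solution $h$ has times $s,t\in\mathcal S$ with $t-s\ge p$ and $\|h(t)-h(s)\|\le\varepsilon$.

**Lemma 5.5 (Entrance).** For every $\tau'>0$, there is $T_0$ with the following property. Fix $T\ge T_0$ and an input, and let $h^\circ$ be the solution started at zero. Then w.o.p. every solution $h$ satisfies
$$\|h(t)-h^\circ(t)\|\le\tau'\qquad\text{for }T_0\le t\le T.$$

### 5.1 Proof of Theorem 4.1

Take $\ell,\tau$ from Theorem 5.2. Put $\tau'=\tau/(3\kappa)$ and take $T_0$ from Lemma 5.5. Since $\theta_1<\gamma$, we can choose an integer $N$ such that $T=T_0+N\ell$ satisfies
$$e^{T_0}\Lambda_{\theta_1}(N\ell)\le\tfrac12\Lambda_\gamma(T).$$
Set
$$\tau_0=\min\big\{\tfrac12,\ \tfrac14\tau'e^{-T},\ \tfrac18\Lambda_\gamma(T)e^{-3T}\big\}.$$

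By Lemma 3.6, there are deterministic inputs $b^1,\dots,b^J$, with $J$ independent of $n$, such that every input $b$ satisfies $\sup_{t\le T}\|\int_0^t(b-b^j)\|\le\tau_0$ for some $j$. For each $j$, Lemma 3.8 gives a step path $\tilde y^j$ within $\tau'$ of the solution started at zero with input $b^j$. Put $D^j=\operatorname{diag}\phi'(\tilde y^j)$.

We work on the intersection of $\Omega_0$ with the events of Lemma 5.5 for each $b^j$ and of Theorem 5.1(i)–(ii) for each $D^j$, with $\alpha=\tau$. This intersection holds w.o.p.

Let $\tilde W,b,h,h'$ be as in the theorem, and choose $j$ for $b$. By Lemma 3.5, on $[0,T]$ each of $h,h'$ is within $4e^T\tau_0\le\tau'$ of the solution for $(W,b^j)$ with the same initial state. Thus both are within $3\tau'$ of $\tilde y^j$ on $[T_0,T]$.

Their difference $z=h-h'$ solves $\partial z=-z+\tilde W\tilde Dz$, where
$$\tilde D=\operatorname{diag}\int_0^1\phi'(h'+\lambda z)\,d\lambda$$
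and this integral is the ordinary one. On $[T_0,T]$ we have $\|\tilde D-D^j\|_{\rm HS}\le3\kappa\tau'=\tau$. Applying Theorem 5.2 on $N$ consecutive intervals gives
$$\|\Phi_{\tilde D}(T,0)\|\le e^{T_0}\Lambda_{\theta_1}(N\ell)\le\tfrac12\Lambda_\gamma(T).$$

Since $\|\tilde W\|\le3$, we have $\|z(t)\|\le e^{2t}\|z(0)\|$. Treating $(\tilde W-W)\tilde Dz$ as an error in Lemma 3.5 yields
$$\|z(T)-\Phi_{\tilde D}(T,0)z(0)\|\le4e^{3T}\tau_0\|z(0)\|.$$
Hence $\|z(T)\|\le\Lambda_\gamma(T)\|z(0)\|$.

The ball $\mathcal H$ is invariant and the class of inputs is shift invariant. We can therefore iterate this inequality on the same event, which proves the bound with $C=e^{2T}/\Lambda_\gamma(T)$.

By (3), every solution enters $\mathcal H$, and every bounded two-sided solution lies in $\mathcal H$. The bound shows that two such solutions coincide. It also shows that the solutions started at zero at times tending to $-\infty$ converge locally uniformly. Their limit is a bounded two-sided solution. ∎

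### 5.2 Proof of Corollary 4.3

Take $g=\varrho$. The rescaled matrix is $\tilde W=(1+o(1))W$ in probability, so Theorem 4.1 applies when $\varrho<1$. For a constant input, the unique bounded two-sided solution equals all its time shifts. It is therefore an equilibrium, and the theorem gives global exponential attraction.

Now let $\varrho>1$ and $b=0$. By the circular law, with probability tending to one $\tilde W$ has an eigenvalue with real part greater than one. The origin is then linearly unstable, hence unstable. So there are $\varepsilon>0$, solutions $h_j$ with $h_j(0)\to0$, and times $t_j\to\infty$ with $\|h_j(t_j)\|\ge\varepsilon$.

The shifted solutions $h_j(t_j+\cdot)$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a nonzero bounded two-sided solution. Since zero is another such solution, the echo state property fails. ∎

## 6 Conclusions and Future Work

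We have shown that spectral radius one is the threshold for the echo state property of large Gaussian tanh networks, in discrete, leaky and continuous time. Sparse gate changes give contraction near a reference trajectory, and recurrence brings every trajectory there.

Our constants come from a compactness argument and are not of practical size. We do not treat the critical value one, non-Gaussian or sparse weights, or a number of input channels growing with $n$. These are natural next questions.

## Appendix A. Proof of Theorem 5.1

Choose $\alpha_0\le1/4$ so that
$$\alpha\log(6e/\alpha)\le\min\{c_0/2,\sqrt\alpha/4\}\qquad\text{for all }\alpha\le\alpha_0.$$
All deterministic estimates below are made on $\Omega_0$.

**Part (i).** Fix $s$ and a deterministic $v$ with $\|v\|\le1$, and let $z(t)=\Phi_D(t,s)v$. Use Lemma 3.8 to extend the algorithm producing $D$, so that every $D(t)z(t)$ is within $\varepsilon$ of $V$. Outside an event of probability $e^{-c_0n}$, we have $\|G\|\le\theta$. For small enough $\varepsilon$, (5) and Lemma 3.5 then give
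$$\|\Phi_D(t,s)v\|\le2\Lambda_\theta(t-s)\qquad(s\le t\le T).\tag{7}$$

Take a union bound over the $1/2$-net in (1) with sparsity $\alpha_0$. W.o.p., $\|\Phi_D(t,s)v\|\le4\Lambda_\theta(t-s)\|v\|$ for every $\alpha_0$-sparse $v$. For large $n$, any vector is a sum of at most $2/\alpha_0$ such vectors with disjoint supports. Cauchy–Schwarz gives
$$\|\Phi_D(t,s)\|\le4\sqrt{2/\alpha_0}\,\Lambda_\theta(t-s).$$

**Part (ii).** Fix $s$ and $v$ as before, and now let $z(t)=\Phi_D(t,s)Wv$. Query $v$, and then place every $D(t)z(t)$ within $\varepsilon$ of $V$.

By (3), $z(t)=Wu(t)$, where $u(t)$ is a weighted average of $v$ and the vectors $D(t')z(t')$ with $s\le t'<t$. Thus $\|u(t)\|\le2e^{t-s}$ and $\operatorname{dist}(u(t),V)\le\varepsilon$. By Lemma 3.7, outside an event of probability $e^{-\sqrt\alpha\,n/2}$,
$$\|z(t)\|_{(\alpha)}\le6\alpha^{1/4}e^{t-s}+2\varepsilon\le7\alpha^{1/4}e^{t-s}$$
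for small enough $\varepsilon$. A union bound over the $1/2$-net with sparsity $\alpha$ proves (ii) for this $s$, with constant 14.

If $a>0$, there are finitely many choices of $s$. If $a=0$, the propagator is $3e^T$-Lipschitz in $s$, so a sufficiently fine finite grid suffices. This proves (i) with $C_0=5\sqrt{2/\alpha_0}$ and (ii) with constant 15.

**Part (iii).** Fix a deterministic $D'$ and put $F(W)=\|\Phi_{D'}(T,0)\|_{\rm HS}$. For an independent vector $\xi$ of random signs, $F^2=\mathbb E_\xi\|\Phi_{D'}(T,0)\xi\|^2$. Hence (7) gives
$$\mathbb E[F^2\mathbf 1_{\Omega_0}]\le4\Lambda_\theta(T)^2+e^{2T-c_0n}.$$

Let $\Pi$ be the Frobenius-norm projection onto the convex set of matrices of operator norm at most 2. By (4), $F\circ\Pi$ is $Te^T/\sqrt n$-Lipschitz in the Frobenius norm. It is bounded by $e^T$, so its mean is at most $2\Lambda_\theta(T)+o(1)$. The entries of $W$ have variance $g^2/n$, and Gaussian concentration gives
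$$\mathbb P\big(F(\Pi W)>\tfrac52\Lambda_\theta(T)\big)\le e^{-cn^2},$$
uniformly in $D'$.

At any fixed accuracy, the step gate paths on the given partition have an entrywise net of size $e^{O(n)}$. By (4), changing all gates by at most $\varepsilon$ changes $F$ by at most $2Te^T\varepsilon$. A union bound completes the proof. ∎

## Appendix B. Proof of Theorem 5.2

We follow the expansion in sparse gate changes of Zou et al. (2018). Shift time so that $s=0$, and put $\Delta=\tilde D-D$.

At each time, at most $\tau n$ entries of $\Delta$ exceed $\sqrt\tau$ in absolute value. Thus $\Delta$ is the sum of a diagonal matrix of norm at most $\sqrt\tau$ and a diagonal matrix of norm at most 2 with at most $\tau n$ nonzero entries. For $0\le t_1$ and $t_1+a\le t_2\le\ell$, property (ii) gives
$$\|\Delta(t_2)\Phi_D(t_2,t_1+a)W\Delta(t_1)\|\le60\tau^{1/4}e^\ell+8\sqrt\tau e^\ell\le68\tau^{1/4}e^\ell.$$

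Applying (4) twice, we get
$$\begin{aligned}\Phi_{\tilde D}(\ell,0)={}&\Phi_D(\ell,0)+\int_0^\ell\Phi_D(\ell,t_1+a)W\Delta(t_1)\Phi_D(t_1,0)\,dt_1\\&+\int_0^\ell\!\!\int_{t_1+a}^\ell\Phi_{\tilde D}(\ell,t_2+a)W\Delta(t_2)\Phi_D(t_2,t_1+a)W\Delta(t_1)\Phi_D(t_1,0)\,dt_2\,dt_1.\end{aligned}$$
Using (i) for the first two terms, we obtain
$$\|\Phi_{\tilde D}(\ell,0)\|\le C_0\Lambda_\theta(\ell)+4C_0^2\ell\,\Lambda_\theta(\ell-a)+136\,\ell^2e^{3\ell}\tau^{1/4}.$$
Since $\theta<\theta_1$, we can choose $\ell$ so that the first two terms sum to at most $\Lambda_{\theta_1}(\ell)/2$. We then choose $\tau$ so that the last term obeys the same bound. ∎

## Appendix C. Proofs of the Technical Lemmas in Section 5

### C.1 Proof of Lemma 5.3

Divide time into consecutive blocks numbered $k=k_0,k_0+1,\dots$, where $k_0$ is a large constant. Block $k$ has length $\ell_k\in\mathbb T\cap(k-1,k]$. Put
$$r_k=e^{-8k},\qquad\lambda_k=\Lambda_\theta(\ell_k),\qquad r=r_{k_0}.$$
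Only finitely many blocks meet $[0,T]$. Assume $\Omega_0$ and, for each of these blocks, Theorem 5.1(iii) for the partition used below. These events hold w.o.p.

Fix such a $W$ and a solution $h$. We show how the algorithm turns an estimate with error at most $r_k$ at the start of block $k$ into one with error at most $r_{k+1}$ at its end. Time is measured from the start of the block.

**Linearization.** Let $y(t)$ solve (2) from the current estimate, and put $\delta=h-y$. Then $\|\delta(t)\|\le e^kr_k$. The algorithm computes a step path $\tilde y$ within $e^{-k}r_k$ of $y$, with $\phi(\tilde y(t))\in V$. Consequently,
$$\operatorname{dist}\big(\phi(h(t)),V\big)\le2e^kr_k=2e^{-7k}.\tag{8}$$

Put $D=\operatorname{diag}\phi'(\tilde y)$ and $q=\phi(h)-\phi(y)-D\delta$, so that
$$\partial\delta=-\delta+W(D\delta+q).$$
Entrywise, $|q_i|\le2|\delta_i|$ and $|q_i|\le\kappa(|\delta_i|+|y_i-\tilde y_i|)|\delta_i|$. Hence
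$$\|q\|\le2e^kr_k,\qquad\|q\|_1\le2\kappa e^{2k}r_k^2.\tag{9}$$
The algorithm knows $D$. It makes independent random guesses for $q$ and $\delta(0)$.

**Guessing the remainder.** If $a>0$, take the individual time steps as cells. If $a=0$, divide the block into $O(ke^{3k})$ cells of length at most $e^{-3k}$. Let $\bar q$ be the cellwise average of $q$. It satisfies (9), and
$$\Big\|\int_0^t(q-\bar q)\Big\|\le4e^{-2k}r_k.$$

By (9), at most a fraction $\alpha_k=2\kappa e^{-4k}$ of the entries of $\bar q(t)$ exceed $e^{-2k}r_k$ in absolute value. Let $\mathcal N_k$ be an $e^{-2k}r_k$-net of the $\alpha_k$-sparse vectors of norm at most $2e^kr_k$. Every value of $\bar q$ is within $2e^{-2k}r_k$ of $\mathcal N_k$, and (1) gives $\log|\mathcal N_k|=O(ke^{-4k}n)$.

On each cell, the algorithm draws $\hat q$ uniformly and independently from $\mathcal N_k$. For a constant $C_1=C_1(a,\kappa)$, with probability at least $\exp(-C_1k^2e^{-k}n)$,
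$$\|\hat q(t)-\bar q(t)\|\le2e^{-2k}r_k\quad\text{throughout the block}.\tag{10}$$

**Guessing the initial error.** The algorithm draws $\zeta\sim N(0,\sigma^2I)$ with $\sigma^2=r_k^2/\lambda_k$. Consider the symmetric set
$$K=\{v:\ \|v\|\le2\sigma,\ \ \|\Phi_D(\ell_k,0)v\|\le6\lambda_k\sigma\}.$$
We have $\mathbb E\|\zeta\|^2=\sigma^2$, and Theorem 5.1(iii) gives $\mathbb E\|\Phi_D(\ell_k,0)\zeta\|^2\le9\lambda_k^2\sigma^2$. By Markov's inequality, $\mathbb P(\zeta\in K)\ge1/2$.

Average the Gaussian density at $\delta(0)+v$ and $\delta(0)-v$, use $\cosh\ge1$, and integrate over $v\in K$. This gives
$$\mathbb P\big(\zeta-\delta(0)\in K\big)\ge\tfrac12\exp\Big(-\frac{n\|\delta(0)\|^2}{2\sigma^2}\Big)\ge\tfrac12e^{-\lambda_kn/2}.\tag{11}$$

**Updating the estimate.** The algorithm solves
$$\partial\hat\delta=-\hat\delta+W(D\hat\delta+\hat q),\qquad\hat\delta(0)=\zeta,$$
to accuracy $e^{-k}r_k$, and adds the final value to $\tilde y(\ell_k)$.

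Suppose that (10) and the event in (11) occur. Then $\|\zeta\|\le r_k+2\sigma$, so Lemma 3.8 applies. We can write
$$\hat\delta(t)-\delta(t)=\Phi_D(t,0)(\zeta-\delta(0))+z(t),$$
where $z(0)=0$ and
$$\partial z=-z+WDz+W(\hat q-\bar q)+W(\bar q-q).$$
Lemma 3.5, with error parameter $8e^{-2k}r_k$, gives $\|z(\ell_k)\|\le32e^{-k}r_k$. The new estimate therefore has error at most
$$(6\sqrt{\lambda_k}+34e^{-k})\,r_k\le r_{k+1},$$
provided that $k_0$ is large.

**Total probability.** The numbers $\lambda_k$ decay geometrically. Choose $k_0$, independently of $T$, so that also
$$2e^{-7k_0}\le\varepsilon,\qquad\sum_{k\ge k_0}\big(C_1k^2e^{-k}+\lambda_k/2\big)\le\eta/2.$$
If $B$ blocks are used, all guesses succeed with probability at least $2^{-B}e^{-\eta n/2}$. This is at least $e^{-\eta n}$ for large $n$. By (8), we may take $\omega=2e^{-7k}$ on block $k$. ∎

### C.2 Proof of Lemma 5.4

**Choice of constants.** Take $r,\omega$ from Lemma 5.3 with both parameters equal to one. Put
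$$M=1+\log(1+H/r),\qquad m=\lceil2M/c_0\rceil,\qquad\varepsilon'=(1-\theta)\varepsilon/8.$$
Choose $L\ge p$ with $2H\Lambda_\theta(L)\le\varepsilon/2$ and $4\omega(L)\le\varepsilon'$. Let $N$ be given by Lemma 3.6 for $(m+d,H,L,\varepsilon')$, and set $\mathcal S=\{L,2L,\dots,(N+2)L\}$.

**Few expanding directions.** Run the tracking algorithm up to time $(N+2)L$, with a guess drawn uniformly from the ball of radius $H+r$. On the event of Lemma 5.3, for each solution $h$, it succeeds with conditional probability at least
$$\Big(\frac r{H+r}\Big)^ne^{-n}=e^{-Mn}.$$
By Lemma 3.7, $\mathbb P(s_m(G)>\theta)\le e^{-2Mn}$. Markov's inequality shows that w.o.p.
$$\mathbb P\big(s_m(G)>\theta\mid W\big)<e^{-Mn}.$$
For such $W$, every solution has a successful run with $s_m(G)\le\theta$.

Fix a solution and such a run. Decompose $V=V_1\oplus V_2$ orthogonally, with $\|WP_{V_1}\|\le\theta$ and $\dim V_2<m$. Then
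$$\partial h=-h+WP_{V_1}\phi(h)+f+\chi,\qquad f=WP_{V_2}\phi(h)+b,\qquad\|\chi(t)\|\le2\omega(t).$$
The path $f$ lies in the radius-$H$ ball of a subspace of dimension at most $m+d$.

**Pigeonhole argument.** Among the $N+1$ paths $f(jL+\cdot)$ on $[0,L]$, with $1\le j\le N+1$, two belong to the same class of Lemma 3.6. Let their indices be $i<j$. Apply Lemma 3.5 to $z(t)=h(jL+t)-h(iL+t)$, with $\lambda=\theta$ and error parameter $\varepsilon'$. We obtain
$$\|h((j+1)L)-h((i+1)L)\|\le2H\Lambda_\theta(L)+\frac{4\varepsilon'}{1-\theta}\le\varepsilon.$$
These two times belong to $\mathcal S$ and differ by at least $p$. ∎

### C.3 Proof of Lemma 5.5

In the previous proof, guessing the initial state cost a factor $e^{-Mn}$, which left room for some expanding directions. At a return, the guess must lie close to the algorithm's own responses. This constraint cancels the cost of the guess.

**Choice of constants.** Put $\eta=c_0/10$ and $\varepsilon=(1-\theta)\tau'/32$, and take $r,\omega$ from Lemma 5.3. Since $\omega$ is bounded and tends to zero, there is $p>0$ such that
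$$H\Lambda_0(t)+2\int_0^t\Lambda_0(t-t'-a)\,\omega(t')\,dt'\le\eta r\qquad\text{for all }t\ge p.\tag{12}$$
Take $\mathcal S$ from Lemma 5.4 with accuracy $\eta r$ and gap $p$. Choose $T_0\ge\max\mathcal S$ with
$$2H\Lambda_\theta(T_0-\max\mathcal S)\le\tau'/2.$$
None of these choices depends on $T$ or on the input.

**A volume bound.** Fix $s,t\in\mathcal S$ with $t-s\ge p$, and define the deterministic vector
$$\beta=\int_s^t\Lambda_0(t-t'-a)\,b(t')\,dt'.$$
For $y\in\mathbb R^n$, run the tracking algorithm on $[s,T]$ with guess $y$. Append queries that place $\phi(h^\circ(t'))$ within $\varepsilon$ of $V$ for every $t'\le T$. Let $Q$ be the total number of queries and $G_y$ the response matrix. Define
$$\mathcal A_y=\Big\{\theta<\|G_y\|\le2,\quad\min_{|c|\le1}\|y-\beta-G_yc\|\le(1+2\eta)r\Big\}.$$

By Lemma 3.7, the law of $G_y$ does not depend on $y$. When integrating $\mathbb P(\mathcal A_y)$ over $y$, we may therefore replace $G_y$ by a single matrix $G$ with that law.

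If $\|G\|\le2$, the set $\{Gc:|c|\le1\}$ has an $\eta r$-net of size at most $(1+4/(\eta r))^Q$. The admissible points $y$ are then covered by that many balls of radius $(1+3\eta)r$. Write $\nu_r$ for the volume of a ball of radius $r$ in $\mathbb R^n$, and put
$$Z(W)=\frac1{\nu_r}\int_{\mathbb R^n}\mathbb P(\mathcal A_y\mid W)\,dy.$$
Fubini's theorem and Lemma 3.7 give
$$\mathbb EZ\le\Big(1+\frac4{\eta r}\Big)^Q(1+3\eta)^ne^{-c_0n}\le\Big(1+\frac4{\eta r}\Big)^Qe^{-7\eta n}.$$
Since $Q$ is independent of $n$, Markov's inequality shows that w.o.p.
$$Z(W)<e^{-\eta n}.\tag{13}$$

**A run with no expanding direction.** Fix $W\in\Omega_0$ satisfying the conclusion of Lemma 5.4 and, for all the finitely many pairs $(s,t)$, both (13) and the conclusion of Lemma 5.3. Let $h$ be any solution, and let $(s,t)$ be a return pair for it.

Consider a run that is successful for $h$, with $\|y-h(s)\|\le r$. By (3),
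$$h(t)=\Lambda_0(t-s)h(s)+Wu+\beta,\qquad u=\int_s^t\Lambda_0(t-t'-a)\,\phi(h(t'))\,dt'.$$
Since $\|u\|\le1$, we have $WP_Vu=G_yc$ for some $|c|\le1$. Success and (12) give $\|h(t)-\beta-G_yc\|\le\eta r$. As $\|h(t)-h(s)\|\le\eta r$, it follows that
$$\|y-\beta-G_yc\|\le(1+2\eta)r.$$

Thus every such run with $\|G_y\|>\theta$ belongs to $\mathcal A_y$. If all these successful runs had $\|G_y\|>\theta$, integrating (6) over the ball of radius $r$ around $h(s)$ would give $Z(W)\ge e^{-\eta n}$. This contradicts (13). Hence some successful run has $\|G_y\|\le\theta$.

**Conclusion.** For that run, both $\phi(h(t'))$ and $\phi(h^\circ(t'))$ are within $\varepsilon$ of $V$ on $[s,T]$. By (5),
$$\|W(\phi(h)-\phi(h^\circ))\|\le\theta\|h-h^\circ\|+4\varepsilon$$
on this interval. For $T_0\le t'\le T$, Lemma 3.5 now gives
$$\|h(t')-h^\circ(t')\|\le2H\Lambda_\theta(t'-s)+\frac{16\varepsilon}{1-\theta}\le\tau'.\qquad∎$$

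## Appendix D. Proofs of Auxiliary Results

**Proof of Lemma 3.5.** Put $I(t)=\int_0^tw$ and $z_1=z-I$. Then $\partial z_1=-z_1+(v-I)$, with $\|v-I\|\le\lambda\|z_1\|+(\lambda+2)\varepsilon$. Induction for $a>0$, or Gronwall's inequality for $a=0$, gives
$$\|z_1(t)\|\le\Lambda_\lambda(t)\|z(0)\|+(\lambda+2)\varepsilon\,\frac{1-\Lambda_\lambda(t)}{1-\lambda}.$$
Both claims follow from $\|z\|\le\|z_1\|+\varepsilon$ and $\Lambda_2(t)\le e^t$. ∎

**Proof of Lemma 3.6.** Embed the subspace isometrically in $\mathbb R^{d'}$. The primitives of the paths vanish at zero and are $R'$-Lipschitz. By the Arzelà–Ascoli theorem, such functions form a totally bounded set in the uniform norm on $[0,T]$. ∎

**Proof of Lemma 3.7.** Condition on the internal randomness and the first $j-1$ responses. By induction, $W$ restricted to the orthogonal complement of $o_1,\dots,o_{j-1}$ still has its original Gaussian law. The vector $o_j$ is determined and lies in that complement. Hence $Wo_j\sim N(0,g^2I)$ conditionally, and it is independent of the restriction of $W$ to the next complement.

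For the first bound we may assume $m\le Q$. The function $(\sum_{j\le m}s_j(G)^2)^{1/2}$ is $n^{-1/2}$-Lipschitz in the underlying standard Gaussian entries. Its mean is at most $\sqrt m\,g(1+\sqrt{Q/n})$. For large $n$, the event $s_m(G)>\theta$ requires a deviation of at least $\sqrt m(\theta-g)/2$. Gaussian concentration bounds its probability by $e^{-c_0mn}$.

For the second bound, Cauchy–Schwarz gives
$$\sup_{|c|=1}\|Gc\|_{(\alpha)}\le\alpha^{1/4}\sup_{|c|=1}\Big(\frac1n\sum_i(Gc)_i^4\Big)^{1/4}.$$
The right side tends to $g(3\alpha)^{1/4}$ in probability, by the law of large numbers for the finitely many coefficients of this polynomial in $c$. The left side therefore has median at most $2\alpha^{1/4}$ for large $n$. It is also $n^{-1/2}$-Lipschitz, so Gaussian concentration proves the claim. ∎

**Proof of Lemma 3.8.** For $a>0$, run the recursion exactly, with one query per time point.

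For $a=0$, take a grid of mesh $\mu$ refining the given partitions. At each grid point, query the current argument of $W$, and hold the response fixed until the next grid point. The resulting path is computed from (3). On $\Omega_0$, it is bounded and Lipschitz on $[0,T]$, with constants independent of $n$ and $\mu$. It therefore solves the original equation up to an error $O(\mu)$, and Lemma 3.5 shows that it is within $O(\mu)$ of the true solution. For small $\mu$, its grid values give the required step path. ∎

**Proof of Proposition 4.4.** The choice $S=I$ gives the upper bound.

For the lower bound, fix $\varepsilon\in(0,1)$. Let $P$ and $P'$ project onto the top $\lfloor\varepsilon n\rfloor$ right and left singular vectors of $W$. Each range is uniformly distributed. By concentration on the sphere and a union bound, all diagonal entries of both projections are $\varepsilon+o(1)$, with probability tending to one.

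Put $s=s_{\lfloor\varepsilon n\rfloor}(W)$. Since $WPW^\top\succeq s^2P'$, we have, uniformly over invertible diagonal $S$,
$$\|SWS^{-1}\|^2\|SP\|_F^2\ge\|SWP\|_F^2\ge s^2\|SP'\|_F^2=(1+o(1))\,s^2\|SP\|_F^2.$$
By the Marchenko–Pastur law, $s$ tends to $2g$ as first $n\to\infty$ and then $\varepsilon\to0$. ∎
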